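\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Inverting the Gaussian Radon Transform from Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the abstract Wiener space model of kernel learning, the prediction of a functional from a training set is a value of its Gaussian Radon transform. We ask how large the training sets must be for these predictions to determine the functional. For a stationary kernel on the integers with any power decay, we show that no size suffices. The rate is sharp: for every rate slower than all powers and every $n$, there is a kernel decaying at that rate for which the answer is exactly $n$. We also treat non-stationary kernels and the usual kernels on Euclidean space. As a consequence, the theorem of F\"ollmer, Wu and Yor on weak Brownian motions extends to all stationary Gaussian sequences with power decay of correlations.
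\end{abstract}

\maketitle

\section{Introduction}

Kernel methods predict unknown quantities from finitely many observations. Let $K$ be a continuous real positive definite kernel on a separable input space $\X$, let $H$ be its reproducing kernel Hilbert space (RKHS), and let $(H,B,\mu)$ be an abstract Wiener space. Observing outputs $y=(y_p)$ at the inputs of a finite set $S\subset\X$ confines the unknown function to the affine subspace
\begin{equation}\label{E:L}
L_{S,y}=\{f\in H: f(p)=y_p\text{ for all }p\in S\}.
\end{equation}
Holmes and Sengupta \cite{HS2} propose to predict a functional $F$ on $B$, such as a maximum over future inputs, by its Gaussian Radon transform $GF(L_{S,y})$. They show that for a point evaluation this gives the spline, and, once noise is added, the ridge regression solution.

The transform can be inverted when it is known on all hyperplanes of $H$ \cite{HS1,Ho}. A learner, however, meets only the subspaces \eqref{E:L}. \emph{Do the predictions from all training sets of $n$ points determine the quantity being predicted?}

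Say that $S$ \emph{sees} $F\in L^2(\mu)$ if $y\mapsto GF(L_{S,y})$ is not almost everywhere zero with respect to the law of the outputs. The \emph{training number} $\tau(K)$ is the least $n\ge1$ such that every nonzero $F\in L^2(\mu)$ is seen by a set of at most $n$ points, and is $\infty$ if there is no such $n$. Our results are the following.
\begin{itemize}
\item If $K$ is stationary and strictly positive definite on $\Z^d$ and decays like some power of the distance, then $\tau(K)=\infty$. In fact, given $n$ and a non-empty $S_0$ with $|S_0|\le n$, there is a bounded functional that a set of at most $n$ points sees exactly when it contains $S_0$. Stationarity can be replaced by a uniformity condition (Theorems \ref{T:main} and \ref{T:stat}).
\item For every rate of decay slower than all powers and every $n$, there is a real-analytic stationary kernel with that decay and with $\tau(K)=n$, both on $\Z^d$ and on $\R^d$ (Theorem \ref{T:slow}). In particular, one training point can be enough.
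\item On $\R^d$ we have $\tau(K)=\infty$ for every stationary kernel whose spectral measure is not singular, and for every non-constant radial kernel if $d\ge2$ (Theorem \ref{T:eucl}).
\end{itemize}
We do not know whether power decay alone forces $\tau(K)=\infty$ on $\R^d$.

\subsection{The Problem in Finite Dimensions}

Write $K_p=K(p,\cdot)$, and let $E_S$ be the span of $\{K_p:p\in S\}$. If $H$ is finite-dimensional, the predictions from $S$ describe the projection of the signed measure $F\mu$ onto $E_S$. Our question is then a Cram\'er--Wold problem of the kind studied in \cite{BMR,CFR}, and uniqueness fails exactly when a nonzero homogeneous polynomial vanishes on all the spaces $E_S$. For example, if $K(p,q)=(1+pq)^l$ on $\R$, the elements of $E_S$ are combinations of $|S|$ powers of linear functions, and Sylvester's theorem on binary forms gives $\tau(K)=\lceil (l+1)/2\rceil$.

This suggests that $\tau(K)=\infty$ whenever $H$ is infinite-dimensional and $K$ is smooth. Theorem \ref{T:slow} shows that this is false, so counting dimensions cannot settle the question.

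The closest earlier result in infinite dimensions is due to F\"ollmer, Wu and Yor \cite{FWY}. For each $n$ they construct a law that is equivalent to classical Wiener measure, is different from it, and has the same $n$-dimensional marginals. By Proposition \ref{P:crit}, the equality $\tau(K)=\infty$ gives such laws for the Gaussian process with covariance $K$. The Brownian construction relies on independence properties of Brownian motion. Theorem \ref{T:stat} allows a purely singular spectral measure, in which case the whole sequence is a function of its remote past.

Our proof uses the hierarchical orthogonalization familiar from Hoeffding decompositions for dependent variables \cite{CGP,IBGIL}. Those works concern finitely many variables. To control infinitely many subspaces at once, we first enlarge the space of functions of the outputs on $S$, admitting a bounded number of arbitrary linear factors. This number drops rapidly as $|S|$ grows.

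Section \ref{S:back} reduces the problem to one about tensors. Sections \ref{S:power}, \ref{S:slow} and \ref{S:eucl} prove the three results above, and the appendices contain two auxiliary constructions.

\section{Background}\label{S:back}

\subsection{Tensors and Wiener chaos}

Let $I:H\to L^2(\mu)$ be the Paley--Wiener isometry. The variables $\tilde K_p=I(K_p)$ form a centered Gaussian process with covariance $K$.

We write $H^{\odot m}$ for the symmetric tensors in the Hilbert tensor power $H^{\otimes m}$, with the induced norm, and $x\cdot y=\operatorname{Sym}(x\otimes y)$ for the symmetric product. A tensor $\phi\in H^{\odot m}$ is determined by either of the functions
\[
P_\phi(h)=\la\phi,h^{\otimes m}\ra,\qquad
\phi(p_1,\dots,p_m)=\la\phi,K_{p_1}\otimes\dots\otimes K_{p_m}\ra .
\]
By polarization, $P_\phi$ vanishes on $E_S$ if and only if $\phi$ vanishes on $S^m$. The Wiener chaos expansion \cite{Ja} associates to $F\in L^2(\mu)$ tensors $\phi_m\in H^{\odot m}$, all zero only if $F=0$, such that
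\begin{equation}\label{E:chaos}
e^{-\|h\|^2/2}\int Fe^{I(h)}\,d\mu=\sum_{m\ge0}P_{\phi_m}(h)\qquad\text{for all }h\in H.
\end{equation}

\subsection{The Gaussian Radon Transform on training sets}

For a closed affine subspace $L\subset H$, the value $GF(L)$ is the integral of $F$ against the Gaussian measure $\mu_L$ constructed in \cite{HS1}. We need only one property of it \cite[Corollary 3.1.2]{Ho}: substituting $y_p=\tilde K_p$ in $GF(L_{S,y})$ gives a version of $\mathbb E[F\,|\,\tilde K_p,\ p\in S]$. The exponentials $e^{I(h)}$ with $h\in E_S$ are total among the square-integrable functions of these variables. Hence
\begin{equation}\label{E:slice}
S\text{ does not see }F\iff\int Fe^{I(h)}\,d\mu=0\text{ for all }h\in E_S .
\end{equation}
This also follows from \cite[Theorem 4.1]{Ho}. Adding independent Gaussian noise of variance $\lambda$ to the outputs, as in \cite[Section 3.1]{HS2}, only multiplies these integrals by positive constants. So all our results hold for ridge regression too, whatever the value of $\lambda$.

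The next lemma, proved in Appendix \ref{A:bounded}, turns tensors into bounded functionals.

\begin{lemma}\label{L:bounded}
For every $\phi\in H^{\odot m}$ there are bounded Borel functions $F$ and $\psi>0$ on $B$ such that
\begin{equation}\label{E:wick}
\int Fe^{I(h)}\,d\mu=P_\phi(h)\int\psi e^{I(h)}\,d\mu\qquad\text{for all }h\in H.
\end{equation}
In particular, $S$ sees $F$ if and only if $P_\phi$ is not identically zero on $E_S$.
\end{lemma}

\begin{prop}\label{P:crit}
For $n\ge1$ the following are equivalent:
\begin{itemize}
\item[(i)] $\tau(K)>n$;
\item[(ii)] for some $m$, a nonzero $\phi\in H^{\odot m}$ vanishes at every $m$-tuple with at most $n$ distinct entries;
\item[(iii)] there is a probability measure $\nu\ne\mu$ with $\frac12\le d\nu/d\mu\le\frac32$ under which $(\tilde K_p)$ has the same $n$-dimensional marginals as under $\mu$.
\end{itemize}
\end{prop}

\begin{proof}
If $F\neq0$ is seen by no set of at most $n$ points, then \eqref{E:chaos} vanishes on the corresponding spaces $E_S$, and so does each of its homogeneous terms. This gives (ii). Given (ii), take $F$ from Lemma \ref{L:bounded} and put $\nu=(1+\epsilon F)\mu$ with $\epsilon>0$ small. Given (iii), the functional $d\nu/d\mu-1$ gives (i).
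\end{proof}

\section{Kernels with Power Decay}\label{S:power}

For a finite set $S$, let $K_S$ be the matrix $[K(p,q)]_{p,q\in S}$.

\begin{theorem}\label{T:main}
Let $\X$ be countably infinite and $K(p,p)=1$ for all $p$. Suppose that:
\begin{itemize}
\item[(A)] $M=\sup_p\sum_q|K(p,q)|^b$ is finite for some integer $b\ge1$;
\item[(B)] for each $l$ there is $\delta_l\in(0,1]$ such that all eigenvalues of $K_S$ are at least $\delta_l$ whenever $|S|\le l$.
\end{itemize}
Let $1\le|S_0|\le n$. Then there is a bounded $F$ such that a set $S$ of at most $n$ points sees $F$ if and only if $S\supset S_0$. Consequently $\tau(K)=\infty$.
\end{theorem}

Thus $(1+\epsilon F)\mu$ alters the joint law of the outputs on $S_0$, while preserving every marginal of dimension at most $n$ that omits a point of $S_0$. Before giving the proof we deduce the stationary case.

\begin{theorem}\label{T:stat}
Let $K(p,q)=k(p-q)$ on $\Z^d$, with $k(0)=1$ and $k(t)=O(|t|^{-\alpha})$ for some $\alpha>0$. If $d\ge2$, assume that every $K_S$ is invertible. Then the conclusions of Theorem \ref{T:main} hold.
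\end{theorem}

\begin{proof}
If $d=1$, the spectral measure has no atoms by Wiener's theorem. No nonzero trigonometric polynomial can then vanish almost everywhere, so every $K_S$ is invertible in this case as well.

Condition (A) holds for $b>d/\alpha$. If (B) fails, there is a sequence of sets $\{t_1,\dots,t_l\}$ of fixed size along which the least eigenvalue tends to $0$. Along a subsequence, each difference $t_i-t_j$ is constant or tends to infinity. The matrices then converge to a block diagonal matrix whose blocks are of the form $K_S$. This limit is invertible, a contradiction.
\end{proof}

\subsection{Dual vectors}

For the rest of this section, $S,S',T$ are sets of at most $n$ points, and $C$ denotes constants depending only on $n$, $b$, $M$ and $\delta_{2n}$. Fix a linear order on $\X$. For $s\in S$ let
\begin{equation}\label{E:dual}
w_{S,s}=\big((K_S^{-1})_{ss}\big)^{-1/2}\sum_{p\in S}(K_S^{-1})_{sp}K_p .
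\end{equation}
This is a unit vector spanning $E_S\ominus E_{S\setminus\{s\}}$. If $T\subset S$ and $S\setminus T=\{s_1<\dots<s_a\}$, the vectors $w_{S,s_i}$ form a basis of $E_S\ominus E_T$, and we put
\[
W_{S,T}=w_{S,s_1}^{\otimes b}\otimes\dots\otimes w_{S,s_a}^{\otimes b}.
\]

\begin{lemma}\label{L:dual}
\emph{(a)} Let $\rho=1-\delta_{2n}/(2n)$. If $T=S\cap S'$, then $|\la x,x'\ra|\le\rho$ for all unit vectors $x\in E_S\ominus E_T$ and $x'\in E_{S'}\ominus E_T$.

\emph{(b)} For fixed $T$ and $a\geq 1$, and all $z\in H^{\otimes ab}$,
\[
\sum_{S\supset T,\ |S\setminus T|=a}|\la z,W_{S,T}\ra|^2\le C\|z\|^2 .
\]
\end{lemma}

\begin{proof}
(a) Write $x=\sum_{p\in S}c_pK_p$. Since $x\perp E_T$, we have $1=\sum_{p\in S\setminus T}c_p\la x,K_p\ra$, and so $\sum_{p\in S\setminus T}c_p^2\ge1/n$. These $c_p$ are also coefficients of $x\pm x'$. By (B), $\|x\pm x'\|^2\ge\delta_{2n}/n$, which proves (a).

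(b) Let $\kappa(p,q)$ be the supremum of $\prod_i|K(p_{i-1},p_i)|$ over all chains $p=p_0,p_1,\dots,p_{2n}=q$. Shorter chains are included, since $K(p,p)=1$. Bounding the supremum by a sum gives $\sum_q\kappa(p,q)^b\le M^{2n}$.

By Cramer's rule,
\[
|(K_S^{-1})_{sp}|\le\delta_{2n}^{-n}\sum_{\pi(p)=s}\ \prod_{q\ne p}|K(q,\pi(q))|,
\]
where $\pi$ runs over permutations of $S$. Each product includes the factors along the chain $s,\pi(s),\dots,p$, which has fewer than $n$ steps, and its other factors are at most $1$. Also $(K_S^{-1})_{ss}\ge1$. Hence \eqref{E:dual} gives
\[
|\la w_{S,s},w_{S',s'}\ra|\le C\kappa(s,s').
\]
It follows that $|\la W_{S,T},W_{S',T}\ra|\le C\prod_i\kappa(s_i,s_i')^b$. The Gram matrix of the $W_{S,T}$ therefore has absolute row sums at most $C$, and Schur's test proves (b).
\end{proof}

\subsection{An almost orthogonality estimate}

Let $\mathrm{pr}_E$ denote orthogonal projection onto $E$. On a tensor power of $H$, let $\N_S$ be the sum over all slots of $1-\mathrm{pr}_{E_S}$ acting in that slot. It counts the factors lying in $E_S^\perp$. It preserves symmetric tensors, and it commutes with $\N_T$ when $T\subset S$. We write $[\N_S<r]$, and so on, for its spectral subspaces within the symmetric tensors.

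Put $\ell=(n+1)b$, and fix $T$ and integers $r,N\ge1$. For $S\supsetneq T$, call $x\in(E_T^\perp)^{\odot N}$ \emph{adapted to $S$} if
\begin{equation}\label{E:adapted}
x\in[\N_S<r]\quad\text{and}\quad x\in[\N_{S\setminus\{s\}}-\N_S\ge\ell]\text{ for every }s\in S\setminus T.
\end{equation}

\begin{lemma}\label{L:core}
Fix $a,a'\ge1$, and let $S,S'$ range over the supersets of $T$ with $|S\setminus T|=a$ and $|S'\setminus T|=a'$. Let $x_S$ be adapted to $S$ and $x'_{S'}$ to $S'$, with only finitely many nonzero. Then
\[
\sum_{S\cap S'=T}|\la x_S,x'_{S'}\ra|\le\beta(r,N)\Big(\sum_S\|x_S\|^2\Big)^{1/2}\Big(\sum_{S'}\|x'_{S'}\|^2\Big)^{1/2},
\]
where $\beta(r,N)=C(N+1)^{2r+n\ell}\rho^{N-2nb-2r}$.
\end{lemma}

\begin{proof}
We first factor $x_S$. Write $w_i=w_{S,s_i}$. Since $E_T^\perp=(E_S\ominus E_T)\oplus E_S^\perp$, there is a unique expansion
\[
x_S=\sum_\alpha w_1^{\alpha_1}\cdots w_a^{\alpha_a}\cdot z_\alpha,\qquad z_\alpha\in(E_S^\perp)^{\odot(N-|\alpha|)} .
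\]
The first condition in \eqref{E:adapted} says that $N-|\alpha|<r$ in every nonzero term. The operator $\N_{S\setminus\{s_i\}}-\N_S$ counts the factors in the direction $w_i$, so the second condition says that $w_i^\ell$ divides $x_S$. By uniqueness, $\alpha_i\ge\ell$ in every nonzero term. Hence $x_S=\operatorname{Sym}y_S$, where
\[
y_S=w_1^{\otimes\ell}\otimes\dots\otimes w_a^{\otimes\ell}\otimes q_S,\qquad q_S\in(E_T^\perp)^{\odot(N-a\ell)}\cap[\N_S<r].
\]
(If $N<a\ell$ or $N<a'\ell$, there is nothing to prove.) For a unit vector $w$ and $q\in H^{\odot(j-1)}$ we have
\[
\|w\cdot q\|^2=\tfrac1j\|q\|^2+\tfrac{j-1}j\|\iota_wq\|^2\ge\tfrac1j\|q\|^2,
\]
where $\iota_w$ is contraction with $w$. Applying this $a\ell$ times gives
\begin{equation}\label{E:ynorm}
\|y_S\|\le N^{n\ell/2}\|x_S\|.
\end{equation}
Define $y'_{S'}$ in the same way. Then $\la x_S,x'_{S'}\ra$ is the average of $\la y_S,\pi y'_{S'}\ra$ over the permutations $\pi$ of the $N$ slots.

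Fix $\pi$. Form a set $J$ of slots by taking, for each $i\le a$, the first $b$ of the $\ell$ slots in which $y_S$ has the factor $w_{S,s_i}$. Form $J'$ by taking, for each $i\le a'$, exactly $b$ of the $\ell$ slots in which $\pi y'_{S'}$ has the factor $w_{S',s'_i}$, avoiding $J$. This is possible because $|J|\le nb=\ell-b$. These choices can be made independently of $S$ and $S'$.

Let $Q_S$ act as the projection onto $W_{S,T}$ in the slots $J$, and let $Q'_{S'}$ act as the projection onto $W_{S',T}$ in the slots $J'$. They fix $y_S$ and $\pi y'_{S'}$ respectively. They also commute, since $J$ and $J'$ are disjoint. We may therefore exchange them:
\begin{equation}\label{E:swap}
\la y_S,\pi y'_{S'}\ra=\la Q_Sy_S,Q'_{S'}\pi y'_{S'}\ra=\la Q'_{S'}y_S,Q_S\pi y'_{S'}\ra .
\end{equation}

At least $N-2nb$ slots lie outside $J\cup J'$. Put $E=E_S\ominus E_T$, and let $\Pi$ project onto the tensors having fewer than $r$ factors from $E^\perp$ in those slots. Define $\Pi'$ likewise from $E'=E_{S'}\ominus E_T$. Then $\Pi$ fixes $Q'_{S'}y_S$, and $\Pi'$ fixes $Q_S\pi y'_{S'}$. Each of $\Pi,\Pi'$ is a sum of at most $(N+1)^r$ tensor products of projections. In a product of two such terms, at least $N-2nb-2r$ slots carry $\mathrm{pr}_E\,\mathrm{pr}_{E'}$. When $S\cap S'=T$, this operator has norm at most $\rho$ by Lemma \ref{L:dual}(a). So \eqref{E:swap} gives
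\[
|\la y_S,\pi y'_{S'}\ra|\le(N+1)^{2r}\rho^{N-2nb-2r}\,\|Q'_{S'}y_S\|\,\|Q_S\pi y'_{S'}\|.
\]
By Lemma \ref{L:dual}(b),
\[
\sum_{S'}\|Q'_{S'}y_S\|^2\le C\|y_S\|^2,\qquad\sum_S\|Q_S\pi y'_{S'}\|^2\le C\|y'_{S'}\|^2.
\]
To finish, apply the Cauchy--Schwarz inequality to the sum over $(S,S')$, average over $\pi$, and use \eqref{E:ynorm}.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Put $\epsilon=1/(n2^{n+1})$. For fixed $r$ we have $\beta(r,N)\to0$ as $N\to\infty$. Starting from $r_n=1$, we can therefore choose integers $r_{n-1},\dots,r_0$ with
\begin{equation}\label{E:r}
r_j\ge r_{j+1}+\ell,\qquad\beta(r_{j+1},N)\le\epsilon\quad\text{for all }N\ge r_j .
\end{equation}
Let $m=|S_0|r_0$, and define closed subspaces of $H^{\odot m}$ by
\[
V_S=[\N_S<r_{|S|}],\qquad U_S=V_S\cap\bigcap_{T\subsetneq S}V_T^\perp .
\]
For $T\subset S$ the projections onto $V_T$ and $V_S$ commute. Hence $V_S\ominus U_S$ is the closed span of the spaces $V_S\cap V_T$ with $T\subsetneq S$. By induction on $|S|$,
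\begin{equation}\label{E:span}
E_S^{\odot m}\subset V_S\subset\overline{\sum_{T\subset S}U_T}.
\end{equation}

We claim that every finite family of vectors $u_S\in U_S$ satisfies
\begin{equation}\label{E:riesz}
\Big\|\sum_Su_S\Big\|^2\ge\frac12\sum_S\|u_S\|^2 .
\end{equation}
If one of two distinct sets $S,S'$ contains the other, then $U_S\perp U_{S'}$. We group the remaining pairs according to $T=S\cap S'$.

Fix $T$. For $0\le N\le m$ and $e$ in an orthonormal basis of $E_T^{\otimes(m-N)}$, define
\[
u^{N,e}=\binom mN^{1/2}\big(\la e,\cdot\ra\otimes(1-\mathrm{pr}_{E_T})^{\otimes N}\big)u\ \in(E_T^\perp)^{\odot N}.
\]
Splitting each slot as $E_T\oplus E_T^\perp$ shows that $\la u,u'\ra=\sum_{N,e}\la u^{N,e},{u'}^{N,e}\ra$ for symmetric $u,u'$. Moreover, $(\N_Ru)^{N,e}=\N_R(u^{N,e})$ for every $R\supset T$.

Let $S\supsetneq T$. Since $u_S\perp V_T$, we have $u_S^{N,e}=0$ for $N<r_{|T|}$. For each $s\in S\setminus T$, the vector $u_S$ lies in both $[\N_S<r_{|S|}]$ and $[\N_{S\setminus\{s\}}\ge r_{|S|-1}]$. By \eqref{E:r}, $u_S^{N,e}$ is therefore adapted to $S$, with $r=r_{|T|+1}$.

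Let $A_a^2$ be the sum of $\|u_S\|^2$ over the sets $S\supset T$ with $|S\setminus T|=a$. Lemma \ref{L:core}, \eqref{E:r} and the Cauchy--Schwarz inequality in $(N,e)$ give
\[
\sum_{\substack{S\cap S'=T\\ S,S'\ne T}}|\la u_S,u_{S'}\ra|\le\epsilon\sum_{a,a'\ge1}A_aA_{a'}\le\epsilon n\sum_{S\supsetneq T}\|u_S\|^2 .
\]
Each $S$ has at most $2^n$ subsets, and $\epsilon n2^n=1/2$. Summing over $T$ proves \eqref{E:riesz}.

Now consider the nonzero tensor
\[
u_0=\prod_{s\in S_0}w_{S_0,s}^{r_0}\in E_{S_0}^{\odot m}.
\]
For every $T\subsetneq S_0$, at least $r_0$ of its factors are orthogonal to $E_T$. Thus $u_0\in U_{S_0}$. Let $\phi$ be the projection of $u_0$ onto the orthogonal complement of all the $U_S$ with $S\ne S_0$. By \eqref{E:riesz},
\[
\la\phi,u_0\ra=\|\phi\|^2\ge\tfrac12\|u_0\|^2>0,
\]
so $P_\phi$ is not identically zero on $E_{S_0}$. If $S\not\supset S_0$, then \eqref{E:span} shows that $P_\phi$ vanishes on $E_S$. Lemma \ref{L:bounded} now supplies $F$. Taking $|S_0|=n$ gives $\tau(K)\ge n$, and $n$ is arbitrary. \qed

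\section{Kernels with a Prescribed Training Number}\label{S:slow}

\begin{theorem}\label{T:slow}
Let $\omega:[0,\infty)\to(0,\infty)$ be non-increasing, with $R^\epsilon\omega(R)\to\infty$ as $R\to\infty$ for every $\epsilon>0$. For all $d,n\ge1$ there is a real-analytic positive definite function $k$ on $\R^d$, strictly positive definite on $\Z^d$, such that
\[
k(0)=1,\qquad k(t)=O(\omega(|t|)),
\]
and the kernel $k(p-q)$ has training number $n$, both on $\R^d$ and on $\Z^d$.
\end{theorem}

We start from a measure on an independent set. Rudin \cite{Ru} constructed such a measure with Fourier transform tending to zero, and K\"orner \cite{Ko} obtained the rates $\omega$ on the circle. Appendix \ref{A:measure} proves the version we need.

\begin{lemma}\label{L:measure}
There is a non-atomic probability measure $\eta$ with compact support $\Gamma\subset\R^d$ such that:
\begin{itemize}
\item[(i)] $\sum c_i\xi_i\notin2\pi\Z^d$ for distinct $\xi_i\in\Gamma$ and integers $c_i$ that are not all zero;
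\item[(ii)] $\hat\eta(t)=O(\omega(|t|))$;
\item[(iii)] no nonzero trigonometric polynomial with frequencies in $\Z^d$ vanishes on $\Gamma$.
\end{itemize}
\end{lemma}

Let $k_0=\operatorname{Re}\hat\eta$, let $H_0$ be the corresponding RKHS on $\R^d$, and put $v_t=k_0(t-\cdot)$. The next lemma is the classical argument for Gaussian systems with simple spectrum \cite{Gi,Ne}. The case $n=1$ of the theorem is thus essentially a combination of that argument with K\"orner's rates.

\begin{lemma}\label{L:total}
For integers $a,j\ge1$ and $t_0\in\R^d$, the tensors $v_t^{\otimes a}$ with $t\in t_0+j\Z^d$ are total in $H_0^{\odot a}$.
\end{lemma}

\begin{proof}
Let $\sigma_0$ be the average of $\eta$ and its reflection. The complexification of $H_0^{\odot a}$ is the space of symmetric functions in $L^2(\sigma_0^{\otimes a})$, and $v_t^{\otimes a}$ corresponds to $e^{it\cdot(\zeta_1+\dots+\zeta_a)}$.

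Almost every $\zeta$ has the form $(\pm\xi_1,\dots,\pm\xi_a)$ with distinct $\xi_i\in\Gamma$. By (i), such a point is determined up to permutation by $\Sigma=j(\zeta_1+\dots+\zeta_a)$ modulo $2\pi\Z^d$. An injective Borel map between standard Borel spaces has a Borel inverse, so every symmetric function agrees almost everywhere with a Borel function of $\Sigma$. Trigonometric polynomials in $\Sigma$ are therefore dense. They remain dense after multiplication by $e^{it_0\cdot(\zeta_1+\dots+\zeta_a)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:slow}]
Let $W=(\R^2)^{\odot(n-1)}$, a space of dimension $n$. With $t_1$ denoting the first coordinate of $t$, put
\[
e_t=\big(\cos(\pi t_1/n),\sin(\pi t_1/n)\big)^{\otimes(n-1)}\in W,\qquad k(t)=k_0(t)\cos^{n-1}(\pi t_1/n).
\]
Then $k(p-q)=\la v_p\otimes e_p,v_q\otimes e_q\ra$. The function $k$ is analytic because $\Gamma$ is compact, and it has the required decay. By (iii), the $v_t$ with $t\in\Z^d$ are linearly independent, and hence so are the $v_t\otimes e_t$.

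On $\Lambda_j=(j,0,\dots,0)+2n\Z^d$ the vector $e_t$ has a constant value $\epsilon_j$. The vectors $\epsilon_0,\dots,\epsilon_{n-1}$ form a basis of $W$, being the $(n-1)$-th powers of $n$ pairwise non-parallel vectors. By Lemma \ref{L:total} with $a=1$, the map $K_t\mapsto v_t\otimes e_t$ identifies $H$ with $H_0\otimes W$, for either input space. Every $h\in H$ is uniquely of the form $\sum_jh_j\otimes\epsilon_j$.

Suppose $\phi\in H^{\odot m}$ vanishes at all tuples with at most $n$ distinct entries. Then $\phi$ is orthogonal to $\bigotimes_j(v_{p_j}\otimes\epsilon_j)^{\otimes a_j}$ whenever $\sum a_j=m$ and $p_j\in\Lambda_j$. By Lemma \ref{L:total}, it is orthogonal to $\bigotimes_j(h_j\otimes\epsilon_j)^{\otimes a_j}$ for all $h_j\in H_0$. Expanding $h^{\otimes m}$ gives $P_\phi=0$. So $\tau(K)\le n$ by Proposition \ref{P:crit}.

For the reverse inequality, take orthonormal $f_0,\dots,f_{n-1}\in H_0$. The polynomial $h\mapsto\det[\la h_j,f_i\ra]$ is nonzero and depends on finitely many coordinates, so it equals $P_\phi$ for some $\phi\in H^{\odot n}$. It vanishes on the elements of $H_0\otimes W$ of rank less than $n$, and hence on $E_S$ whenever $|S|<n$.
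\end{proof}

\section{Kernels on Euclidean Space}\label{S:eucl}

The following result covers the Gaussian and Mat\'ern kernels, as well as radial kernels with singular spectrum, such as $J_0(|p-q|)$ in the plane.

\begin{theorem}\label{T:eucl}
Let $K(p,q)=k(p-q)$ be a continuous kernel on $\R^d$ with spectral measure $\sigma$. Then $\tau(K)=\infty$ in each of these cases:
\begin{itemize}
\item[(a)] $\sigma$ has a nonzero absolutely continuous part;
\item[(b)] $d\ge2$, and $k$ is radial and non-constant.
\end{itemize}
In Proposition \ref{P:crit}(ii) one can take $m=n+1$ in case (a), which is the least possible value, and $m=2n+1$ in case (b).
\end{theorem}

\begin{proof}
The complexification of $H^{\otimes m}$ consists of the Fourier transforms of the measures $g\,\sigma^{\otimes m}$ with $g\in L^2(\sigma^{\otimes m})$. It is enough to find a complex $\phi$ and take its real or imaginary part. Clearly $m\le n$ is impossible.

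(a) Choose a bounded set $A$ of positive Lebesgue measure on which $\sigma$ dominates a positive multiple of Lebesgue measure. For distinct and sufficiently small $b_0,\dots,b_n\in\R^d$, the set $\bigcap_j(A-b_j)$ has positive measure. Take disjoint subsets $A_0,\dots,A_n$ of it, each of positive measure, and put $f_a(p)=\int_{A_a}e^{ip\cdot\xi}\,d\xi$. Every product $f_a(p)e^{ib_j\cdot p}$ lies in the complexification of $H$. Hence
\[
\phi(p_0,\dots,p_n)=\det[f_a(p_l)]\,\det[e^{ib_j\cdot p_l}]
\]
lies in the complexification of $H^{\odot(n+1)}$. It vanishes whenever two arguments coincide. It is nonzero, being a product of two nonzero analytic functions.

(b) Away from the origin, $\sigma$ is the product of a nonzero finite radial measure $\chi$ and the uniform measure on the unit sphere. Put $Y_l(\theta)=(\theta_1+i\theta_2)^l$ and $\alpha=d/2-1$. The Fourier transform of a spherical harmonic is given by
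\[
f_{r,l}(p):=\int_{S^{d-1}}Y_l(\theta)e^{ir\theta\cdot p}\,d\theta=c_d\,i^l\,z^l\,(r|p|)^{-\alpha}J_{\alpha+l}(r|p|),\qquad z=Y_1(p/|p|).
\]
By the three-term Bessel recurrence, $J_{\alpha+l}(x)$ is a combination of $J_\alpha(x)$ and $J_{\alpha+1}(x)$ whose coefficients are polynomials in $1/x$ of degree at most $l$. So, for $l<R$ and $p\neq0$, the function $f_{r,l}$ lies in the span of
\[
z^a|p|^{-j-\alpha}J_{\alpha+e}(r|p|),\qquad 0\le a,j<R,\quad e\in\{0,1\}.
\]

Let $m=2n+1$, fix radii $r=(r_1,\dots,r_m)$, and consider
\[
\phi_{r,c}(p_1,\dots,p_m)=\sum_{0\le l_1<\dots<l_m<R}c_l\prod_{j=1}^mf_{r_j,l_j}(p_j).
\]
For each of the $n^m$ maps $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$, the substitution $p_j=q_{\iota(j)}$ sends these functions into a space of dimension at most $2^m(mR)^{2n}$. Choose $R$ with $\binom Rm>(2n)^m(mR)^{2n}$. Then, for every $r$, some unit vector $c$ makes all the substitutions vanish. The set of such pairs $(r,c)$ is closed and has compact sections, so $c=c(r)$ can be chosen Borel.

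Define a bounded function in polar coordinates by
\[
g(r_1\theta^{(1)},\dots,r_m\theta^{(m)})=\sum_lc_l(r)\prod_jY_{l_j}(\theta^{(j)}),
\]
with $g=0$ if some argument is $0$. The Fourier transform of $g\,\sigma^{\otimes m}$ is $\int\phi_{r,c(r)}\,d\chi^{\otimes m}(r)$. It vanishes at all tuples with at most $n$ distinct entries, and so does its symmetrization. Finally, the $Y_l$ are orthogonal and the indices $l_j$ are strictly increasing. The $m!$ permuted copies of $g$ are therefore mutually orthogonal, and the symmetrization is nonzero.
\end{proof}

\appendix

\section{Proof of Lemma \ref{L:bounded}}\label{A:bounded}

We apply the differential operator with symbol $P_\phi$ to a density, as in finite-dimensional Cram\'er--Wold theory \cite{CFR}. The point is to choose the density so that the bounds do not depend on the dimension.

Suppose first that $\phi\in E^{\odot m}$, where $E\subset H$ is finite-dimensional. We regard functions on $E$ as functions on $B$, using the coordinates $I(e_j)$ for an orthonormal basis $(e_j)$ of $E$. Let $\gamma$ be the standard Gaussian density on $E$, and put
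\[
Y=\gamma^{-1}P_\phi(-\partial)\gamma,\qquad Z=(Y,\nabla Y,\dots,\nabla^mY)\in\bigoplus_{j\le m}H^{\otimes j},
\]
\[
\psi=e^{-\|Z\|^2},\qquad F=\gamma^{-1}P_\phi(-\partial)(\psi\gamma).
\]
All derivatives of $\psi$ have polynomial growth, so integration by parts gives \eqref{E:wick} for $h\in E$. A component of $h$ orthogonal to $E$ multiplies both sides by the same factor.

Leibniz's rule and the Hermite relation $\mathit{He}_j'=j\,\mathit{He}_{j-1}$ give the standard formula for a Wick product,
\[
F=\sum_{j=0}^m\frac{(-1)^j}{j!}\la\nabla^j\psi,\nabla^jY\ra .
\]
Since $\nabla^{m+1}Y=0$, each derivative of $\|Z\|^2$ is a sum of partial contractions of one entry of $Z$ against another. Such contractions are bounded bilinear maps for the Hilbert tensor norms. The chain rule then gives $F=e^{-\|Z\|^2}\mathcal R(Z)$, where $\mathcal R$ is a continuous polynomial on $\bigoplus_{j\le m}H^{\otimes j}$ that depends on neither $E$ nor $\phi$. Thus $F$ and $\psi$ are fixed bounded continuous functions of $Z$.

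The map $\phi\mapsto Z$ is linear, and
\[
\int\|\nabla^jY\|^2\,d\mu=\frac{(m!)^2}{(m-j)!}\|\phi\|^2.
\]
If we approximate a general $\phi$ by tensors of the kind just considered, the corresponding variables $Z$ converge in $L^2$. Define $F$ and $\psi>0$ by applying the same two functions to the limit. Then \eqref{E:wick} follows by dominated convergence along a subsequence. The last assertion of the lemma follows from \eqref{E:slice}. \qed

\section{Proof of Lemma \ref{L:measure}}\label{A:measure}

We take a random image of the Cantor set, in the manner of Kahane \cite{Ka}. For each fixed $a$ we have $\omega(2^{ja})\ge2^{-j/4}$ for all large $j$. So there are non-decreasing integers $1\le a_j\le j$, tending to infinity, such that $R_j=2^{ja_j}$ satisfies $\omega(R_j)\ge2^{-j/4}$ for all large $j$. Note that $R_{j+1}\ge2R_j$.

Attach independent standard Gaussian vectors $g_w\in\R^d$ to the finite binary words $w$. For $x\in\{0,1\}^{\mathbb N}$, with initial segments $x|j$, put
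\[
\xi(x)=\sum_{j\ge1}\frac j{R_j}\,g_{x|j}.
\]
Almost surely, $|g_w|$ is at most the length of $w$ for all long words $w$. The series then converges uniformly, and its tail after $j$ terms is $O(j^2/R_j)$. Let $\eta$ be the image of the coin-tossing measure under $\xi$. Its support $\Gamma$ is the range of $\xi$. We show that each of (i)--(iii) holds almost surely.

(i) Fix distinct words $w_1,\dots,w_q$ of equal positive length, and nonzero integers $c_1,\dots,c_q$. Let $x_i$ extend $w_i$. The $j$-th partial sum of $\sum c_i\xi(x_i)$ is one of at most $2^{jq}$ random vectors. For large $j$, each of these is a fixed nonzero multiple of $g_{w_1}$ plus an independent vector. Their densities modulo $2\pi\Z^d$ are therefore uniformly bounded. The probability that one of them lies within $j^3/R_j$ of $2\pi\Z^d$ is $O(2^{jq}(j^3/R_j)^d)$, which is summable in $j$.

By the Borel--Cantelli lemma and the tail bound, $\sum c_i\xi(x_i)\notin2\pi\Z^d$ for all such $x_i$. There are countably many choices of words and coefficients, so this holds for all distinct $x_1,\dots,x_q$. This proves (i). It also shows that $\xi$ is injective, so $\eta$ has no atoms.

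(ii) Let $R_j\le|t|\le R_{j+1}$, and condition on the $g_w$ for words of length other than $j$. Then
\[
\hat\eta(t)=2^{-j}\sum_{|w|=j}b_w\,e^{i(j/R_j)t\cdot g_w},
\]
with constants $|b_w|\le1$. The conditional mean has modulus at most $e^{-j^2/2}$. Hoeffding's inequality gives
\[
\mathbb P\big[\,|\hat\eta(t)|>2^{-j/4}+e^{-j^2/2}\,\big]\le4\exp(-2^{j/2}/4).
\]
The shell $R_j\le|t|\le R_{j+1}$ has a $2^{-j}$-net with $e^{O(j^2)}$ points, and $\hat\eta$ is Lipschitz. By the Borel--Cantelli lemma, $\hat\eta(t)=O(2^{-j/4})$ uniformly on the shell. Since $\omega(|t|)\ge\omega(R_{j+1})\ge2^{-(j+1)/4}$ there for large $j$, this proves (ii).

(iii) Fix distinct points $x_1,\dots,x_l$ and distinct frequencies $t_1,\dots,t_l\in\Z^d$. The vector $(\xi(x_1),\dots,\xi(x_l))$ has a density, and $\det[e^{it_a\cdot\xi_j}]$ is a nonzero analytic function of $(\xi_1,\dots,\xi_l)$. So this determinant is almost surely nonzero at $\xi_j=\xi(x_j)$. There are only countably many finite sets of frequencies, and (iii) follows. \qed

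\begin{thebibliography}{99}

\bibitem{BMR} C. B\'elisle, J.-C. Mass\'e and T. Ransford, \emph{When is a probability measure determined by infinitely many projections?}, Ann. Probab. 25 (1997), 767--786.

\bibitem{CGP} G. Chastaing, F. Gamboa and C. Prieur, \emph{Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis}, Electron. J. Stat. 6 (2012).

\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman and T. Ransford, \emph{A sharp form of the Cram\'er--Wold theorem}, J. Theoret. Probab. 20 (2007).

\bibitem{FWY} H. F\"ollmer, C.-T. Wu and M. Yor, \emph{On weak Brownian motions of arbitrary order}, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 447--487.

\bibitem{Gi} I. V. Girsanov, \emph{Spectra of dynamical systems generated by stationary Gaussian processes}, Dokl. Akad. Nauk SSSR 119 (1958).

\bibitem{Ho} I. Holmes, \emph{An inversion formula for the Gaussian Radon transform for Banach spaces}, arXiv:1308.1392.

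\bibitem{HS1} I. Holmes and A. N. Sengupta, \emph{A Gaussian Radon transform for Banach spaces}, J. Funct. Anal. 263 (2012), 3689--3706.

\bibitem{HS2} I. Holmes and A. N. Sengupta, \emph{The Gaussian Radon transform and machine learning}, arXiv:1310.4794.

\bibitem{IBGIL} M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes, \emph{Hoeffding decomposition of black-box models with dependent inputs}, arXiv:2310.06567.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Ka} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{Ko} T. W. K\"orner, \emph{Measures on independent sets, a quantitative version of Rudin's theorem}, Proc. Amer. Math. Soc. 135 (2007).

\bibitem{Ne} D. Newton, \emph{On Gaussian processes with simple spectrum}, Z. Wahrscheinlichkeitstheorie Verw. Gebiete 5 (1966).

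\bibitem{Ru} W. Rudin, \emph{Fourier--Stieltjes transforms of measures on independent sets}, Bull. Amer. Math. Soc. 66 (1960).

\end{thebibliography}

\end{document}
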